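# Asymptotically Optimal Blacklisting of Colluding Attackers under a Shared Audit Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator runs a network of $n$ nodes but can audit only $m$ of them per time-step. Honest nodes bring a fixed gain and leave with probability $\lambda$ per step. Up to $k\le(n+1)/2$ nodes are malicious. They collude, see all past audits and adapt how hard they attack. The operator never observes its losses, and its only response is permanent blacklisting. We determine the minimax expected loss to first order. Fix a known finite detector whose honest output has full support and is reproduced exactly by no harmful behaviour. As $m/(n\lambda)\to\infty$, the minimax loss is

$$(1+o(1))\,k\sigma\left(\sqrt{\frac{3n}{m\lambda}}+\frac{1}{\sqrt{2\lambda\mu}}\ln\frac{n\sqrt\mu}{k\sqrt\lambda}\right),\qquad \mu=\min\Big\{1,\frac mk\Big\},$$

uniformly in $n,m,k,\lambda$, where $\sigma$ depends only on the detector and the attack costs. One efficient algorithm attains this value for all such $k$ at once, without being told $k$. We also show that uniform sampling can be worse by an unbounded factor, whatever blacklisting rule accompanies it.

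## I. Introduction

We study how an operator should decide which nodes of a network to inspect and which to expel. Think of a service provider that can examine the traffic of only a few clients in each period. An examination gives a noisy reading. Expelling an honest client forfeits its future payments, while keeping a malicious one incurs costs that the provider cannot see.

Dimitrakakis and Mitrokotsa [1] formulated blacklisting as a stopping problem with hidden rewards. In their model every node is observed at every step, and malicious nodes do not react to the policy. They asked what happens with strategic attackers, and how to combine sampling and response optimally when observations are rationed. We answer the two questions together, asymptotically and in the worst case.

The questions interact. A strategic attacker can work slowly enough to hide in the noise, and speed up when it is rarely watched. A shared budget also couples the nodes, since some attackers can act as decoys and absorb audits while the others do the damage. Finally, the right standard of evidence depends on the number of attackers, which the operator does not know.

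The rest of this section reviews earlier work and lists our results. Section II describes the setting and Section III the loss. Section IV presents the algorithm and its loss bound, and Section V the matching lower bound. Section VI compares the optimum with full observation and with uniform sampling. Section VII concludes. The appendices contain the proofs of the lemmas and two standard tools.

### A. Background

The HiPER algorithm of [1] treats each node separately. Its stated loss bound has order $1/\lambda$.

Sampling constraints have been studied mainly for anomalies that do not adapt. Cohen and Zhao [2] minimise the cost that abnormal processes accumulate when only some processes can be probed. Tsopelakos and Fellouris [3] minimise the time needed to identify them.

Strategic evasion has been studied mainly for one agent under constant observation. The closest works are the continuous-time games of Anderson and Smith [4] and of Ekström, Lindensjö and Olofsson [5]; see also [6]. Ramtin, Nain and Towsley [7] analyse the damage done by a covert stationary attacker facing a change detector. Work on audit games and audited mechanisms [8], [9], [10] does ration inspections, but it relies on the incentives of rational agents. We know of no earlier minimax analysis of many adaptive attackers who share a budget of noisy audits with honest nodes.

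Several of our ingredients are known:

- The credit that we give each node plays the role of promised utility in dynamic contracts [11].
- Inverse-square sampling with importance-weighted estimates appears in the INF bandit algorithm [12].
- Our test mixes exponential supermartingales [13] and applies a step-up rule in the style of [14], [15].
- The $\chi^2$ divergence measures the detectability of deviations in [16].
- Attacks driven by the defender's likelihood ratio appear in [4], [5].

### B. Our contributions

Our first contribution is the algorithm ISAR (Inverse-Square Auditing and Response). It respects the budget in every step and does not take the number of attackers as input. Theorem 1 bounds its loss against every coalition.

The second is a lower bound with the same leading term, constants included (Theorem 2). It holds even for policies that know $k$, and for attackers that never communicate. To first order, therefore, knowing $k$ is worth nothing to the operator and communicating is worth nothing to the attackers.

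The third is a separation (Theorem 3). In a range of scarce budgets, every policy that samples uniformly loses an unbounded factor.

All three results assume a fixed, known detector and $k\le(n+1)/2$. They are asymptotic in $m/(n\lambda)$, the number of audits available per node during an average honest lifetime. Theorems 1 and 2 need no other relation between the parameters.

## II. Preliminaries

Each of $n$ nodes is either honest or malicious. The operator $\mathcal E$ has an integer budget $m$ with $1\le m\le n$. Time-step $t=1,2,\dots$ proceeds as follows.

1. $\mathcal E$ may permanently blacklist any of the nodes present.
2. $\mathcal E$ selects at most $m$ present nodes to audit. Simultaneously, each present malicious node selects an action.
3. Each audited node emits a signal, which $\mathcal E$ observes.
4. Each honest node leaves with probability $\lambda$, independently of everything else.

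Departures are visible. As in [1], malicious nodes stay until they are blacklisted.

**Assumption 1.** *Types are fixed before the first step and hidden from $\mathcal E$. Malicious nodes know the policy, may coordinate, and see the whole past. They do not see the current random selection of audits before acting.*

**Assumption 2.** *Signals and actions range over finite sets.*

- *Given the past and the current selections, each honest signal has a law $P$ of full support and is independent of all other signals.*
- *Action $\omega$ gives the signal law $P_\omega$ and a hidden cost $\ell_\omega\ge0$, incurred whether or not the node is audited.*
- *There is an idle action, with law $P$ and cost $0$, and there is an action of positive cost.*
- *No mixture of actions with positive expected cost has signal law $P$.*

We call these laws and costs the *detector*. The operator knows the detector and $\lambda$. For a mixture $\phi$ of actions, write $P_\phi$ for its signal law and $\ell_\phi$ for its expected cost. Define

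$$\sigma^2=\sup_{\phi:\ \ell_\phi>0}\ \frac{\ell_\phi^2}{\chi^2(P_\phi\|P)},\qquad \chi^2(P_\phi\|P)=\sum_x\frac{(P_\phi(x)-P(x))^2}{P(x)} .$$

**Lemma 1.** *We have $0<\sigma<\infty$. There are a function $f$ of the signal and a number $a_0>0$ such that:*

1. *$\mathbb E_Pf=0$, $\mathbb E_Pf^2=\sigma^2$, and $\mathbb E_{P_\omega}f\ge\ell_\omega$ for every $\omega$;*
2. *for every $a\in[0,a_0]$, some mixture has expected cost $a$ and signal law $(1+af/\sigma^2)P$.*

The operator will score signals by $f$. We call the mixture in part 2 the attack of *intensity* $a$. We write $b=\max|f|$, so that every cost is at most $b$.

**Remark (only the means are known).** In [1], signals lie in $[0,1]$ and only their means $u$ (honest) and $q$ (malicious) are specified. Suppose that $0<u<1$ and $q\neq u$. Let an attacker choose any law with mean $u+s(q-u)$, where $s\in[0,1]$, at cost $s\ell_{\mathcal Q}$. Take

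$$f(x)=\ell_{\mathcal Q}\frac{x-u}{q-u},\qquad \sigma=\ell_{\mathcal Q}\frac{\sqrt{u(1-u)}}{|q-u|}.$$

Then part 1 of Lemma 1 holds for every honest law, with $\mathbb E f^2\le\sigma^2$. Our upper bound uses only this and the boundedness of $f$. Bernoulli signals are a special case that satisfies Assumption 2 with the same $\sigma$. Hence Theorems 1 and 2 also hold in this model, with the worst case taken over the honest laws too.

## III. The loss model

An honest node yields a gain $g>0$ in each step that it is present. Following [1], the loss $L$ is measured against an oracle that expels all malicious nodes at once and keeps the others.

Let $D$ be the total cost of malicious actions and $B$ the number of honest nodes blacklisted. Lifetimes are memoryless, so

$$\mathbb E L=\mathbb E D+\frac g\lambda\,\mathbb E B. \tag{1}$$

The *worst-case loss* of a policy is the supremum of (1) over all sets of at most $k$ malicious nodes and all their strategies. Its infimum over policies is the *minimax loss* $\mathcal L_k^*$.

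For $1\le j\le n$, put

$$\mu_j=\min\Big\{1,\frac mj\Big\},\qquad \Lambda_j=\ln\Big(\frac nj\sqrt{\frac{\mu_j}\lambda}\Big).$$

The sequence $\Lambda_j$ is decreasing. We will show that $\mathcal L^*_k$ is asymptotic to

$$\mathcal L_k=k\sigma\left(\sqrt{\frac{3n}{m\lambda}}+\frac{\Lambda_k}{\sqrt{2\lambda\mu_k}}\right). \tag{2}$$

Throughout, $1\le k\le(n+1)/2$, and we abbreviate

$$R=\frac m{n\lambda},\qquad \mu=\mu_k,\qquad \Lambda=\Lambda_k,\qquad r=\frac{n\mu}{m}=\frac n{\max\{k,m\}}.$$

These definitions give

$$1\le r\le\frac nk,\qquad \lambda\le\frac1R,\qquad e^\Lambda=\frac nk\sqrt{rR},\qquad \mathcal L_k=\frac{k\sigma\,(\sqrt{6r}+\Lambda)}{\sqrt{2\lambda\mu}}. \tag{3}$$

All limits are taken as $R\to\infty$, so that $\lambda\to0$ and $\Lambda\to\infty$. The detector, the gain $g$ and an accuracy parameter $\varepsilon\in(0,1/10]$ are held fixed. Terms $O(\cdot)$ and $o(\cdot)$ may depend on them, but are uniform in $n,m,k,\lambda$.

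## IV. The ISAR algorithm

Each node starts out *trusted*, with a credit $w_i$. We subtract from the credit an estimate of the damage that the node causes, and we audit it at a rate proportional to $1/w_i^2$. When the budget cannot support that rate, the node goes on *probation*. Nodes on probation share the remaining audits equally and accumulate evidence against themselves. The evidence required for blacklisting falls as more nodes reach it.

The constants are

$$\kappa=\frac{3(1+\varepsilon)\sigma^2}\lambda,\qquad w_0=\sqrt{\frac{\kappa n}{(1-3\varepsilon)m}}.$$

Since $\mu$ is unknown, we use a grid of guesses $\nu=e^{\varepsilon j}m/n\le1$, for $j=0,1,\dots$. Guess number $j$ has weight and step size

$$\beta_\nu=\frac1{(j+1)(j+2)},\qquad \eta_\nu=\frac{(1-\varepsilon)\sqrt{2\lambda\nu}}{\sigma}.$$

The weights sum to at most $1$. Node $i$ has one evidence counter $Z_{i,\nu}$ per guess. Its *suspicion* $S_i$ is the largest value so far of $\max_\nu(Z_{i,\nu}+\ln\beta_\nu)$.

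---

**Algorithm 1: ISAR**

Start with every node trusted, $w_i=w_0$ and $Z_{i,\nu}=0$. In each step $t$:

1. **Respond.** For every $j$ such that at least $j$ nodes, present or not, have $S_i\ge\Lambda_j$, blacklist all present nodes with $S_i\ge\Lambda_j$.
2. **Allocate.** A trusted node has demand $d_i=\max\{\kappa/w_i^2,\ \varepsilon m/n\}$, and a node on probation has $d_i=\infty$. Let $c_t$ be the largest $c\le1$ with $\sum_{i\text{ present}}\min\{d_i,c\}\le m$. Set $p_i=\min\{d_i,c_t\}$. Put every present node with $d_i>c_t$ on probation, permanently.
3. **Audit.** Draw at most $m$ nodes, with inclusion probabilities $p_i$, by dependent rounding (Lemma 8). Set $y_i=f(x_i)/p_i$ if node $i$ is audited and emits $x_i$. Otherwise set $y_i=0$.
4. **Update** each node that is still present after the departures.
   - If it is trusted, set $w_i\leftarrow w_i-y_i$.
   - If it is on probation, then for each $\nu$ with $\eta_\nu b\le\varepsilon c_t$ set $Z_{i,\nu}\leftarrow Z_{i,\nu}+\eta_\nu y_i+\lambda(1-\nu/c_t)$.

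---

One step takes a number of operations of order $\varepsilon^{-1}n\ln(2n)$. A node that remains trusted has $p_i=d_i$, and so $(p_iw_i)^2\ge\kappa\varepsilon m/n\ge3\varepsilon\sigma^2R$. Therefore

$$\frac{|y_i|}{w_i}\le\frac b{\sigma\sqrt{3\varepsilon R}}=o(1), \tag{4}$$

and credits stay positive when $R$ is large.

The choice of $\kappa$ can be understood as follows. An honest credit is a martingale with variance $\sigma^2/p_i$ per step. This makes $\kappa/w_i^2$ grow at a relative rate of about $3\sigma^2/\kappa$, which departures at rate $\lambda$ just offset.

The analysis has three parts. We first show that no coalition can starve the nodes on probation of audits. We then bound the loss due to malicious nodes, and finally the loss due to honest ones.

**Lemma 2.** *Against any strategy of at most $k$ malicious nodes,*

$$\Gamma:=\lambda\sum_{t\ge1}\mathbb E\,(\mu/c_t-1)^+=O(r^{1/3}).$$

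Here $\mu$ is the rate at which an operator who knew the $k$ attackers could audit each of them. The lemma bounds the total shortfall from that rate.

**Lemma 3.** *Under the same conditions,*

$$\mathbb ED\le kw_0+\frac{e^{\varepsilon/2}}{1-\varepsilon}\cdot\frac{k\sigma\,\big(\Lambda+O(r^{1/3})\big)}{\sqrt{2\lambda\mu}}.$$

Attackers can lower the blacklisting threshold by incriminating themselves. The next bound shows that this endangers few honest nodes.

**Lemma 4.** *Under the same conditions, $\mathbb EB=O\big(k\sqrt{\lambda/\mu}\big)$.*

The three lemmas are proved in Appendix A. Together they give the upper bound.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1/10]$. There is an $R_0$, depending only on $\varepsilon$, $g$ and the detector, with the following property. If $m/(n\lambda)\ge R_0$, then for every $1\le k\le(n+1)/2$ and every strategy of at most $k$ malicious nodes, ISAR has*

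$$\mathbb EL\le(1+4\varepsilon)\,\mathcal L_k .$$

*Proof.* Both $\sqrt{(1+\varepsilon)/(1-3\varepsilon)}$ and $e^{\varepsilon/2}/(1-\varepsilon)$ are at most $1+3\varepsilon$. By (1) and Lemmas 3 and 4,

$$\mathbb EL\le(1+3\varepsilon)\mathcal L_k+O\big(kr^{1/3}/\sqrt{\lambda\mu}\big).$$

Since $r^{1/3}\Lambda^{1/3}\le\sqrt r+\Lambda$, (3) shows that the last term is $O(\Lambda^{-1/3}\mathcal L_k)=o(\mathcal L_k)$. ∎

As $R_0$ does not depend on $k$, we may let $\varepsilon$ tend to zero slowly as a function of $R$. This gives one policy with loss at most $(1+o(1))\mathcal L_k$ for all these $k$.

## V. A matching lower bound

### A. Reduction to one node

A node's *record* lists the steps in which it was audited and the signals it emitted. In a *solo strategy*, every attacker chooses its intensity $a_t$ by applying the same function to $t$ and its own record, and randomises independently. The function may depend on the policy.

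Fix a policy and a solo strategy. Draw distinct nodes $I_1,\dots,I_k$ uniformly at random, and consider two laws.

- Under $\mathbb Q$, all $k$ nodes follow the strategy.
- Under $\mathbb P$, nodes $I_2,\dots,I_k$ follow it, while $I_1$ emits signals from $P$ and never leaves of its own accord.

From now on $a_t$ and $x_t$ refer to $I_1$. Let $A_t$ indicate that $I_1$ is audited in step $t$, and let $\tau\le\infty$ be the step in which it is blacklisted.

Let $\mathcal F_t$ be generated by $I_1,\dots,I_k$, all of the operator's random bits, and the signals and departures up to step $t$. Then $a_t$, $A_t$ and $\{\tau\le t\}$ are $\mathcal F_{t-1}$-measurable. On $\mathcal F_t$, the density of $\mathbb Q$ with respect to $\mathbb P$ is

$$M_t=\prod_{s\le t}\big(1+A_sa_sf(x_s)/\sigma^2\big),$$

which is a function of the record of $I_1$.

**Lemma 5.** *If the policy has worst-case loss at most $\bar L$, then*

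$$\bar L\ge k\,\mathbb E_{\mathbb Q}\sum_{t<\tau}a_t, \tag{5}$$

$$\mathbb Q(A_t=1)\le\mu,\qquad (1-\lambda)^{t-1}\,\mathbb P(A_t=1)\le\bar p:=\frac m{n-k+1}, \tag{6}$$

$$\alpha:=\mathbb E_{\mathbb P}(1-\lambda)^{\tau-1}\le\frac{2\lambda\bar L}{gn}. \tag{7}$$

For the rest of this section, suppose that the worst-case loss is at most $\mathcal L_k$, since otherwise there is nothing to prove. By (3) and (7),

$$\alpha=O\big(e^{-\Lambda}(\sqrt r+\Lambda)\big)=O\big(R^{-1/2}+\Lambda e^{-\Lambda}\big)=o(1). \tag{8}$$

### B. A two-stage attack

Set

$$K=\varepsilon^{-3},\qquad \theta=\sigma\sqrt{3\lambda/\bar p},\qquad t_1=\Big\lceil\frac{\ln K}\lambda\Big\rceil,\qquad t_2=t_1+\Big\lfloor\frac{(1-\varepsilon)\Lambda}{2\lambda}\Big\rfloor .$$

The first stage exploits the operator's need to search. The attacker slows down as the evidence against it grows. For $t\le t_1$ it plays

$$a_t=\theta\,(1-\lambda)^{2(t-1)/3}\,M_{t-1}^{-1/3} \tag{9}$$

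if $M_0,\dots,M_{t-1}$ all lie in $(1/K,K)$, and $a_t=0$ otherwise.

The second stage exploits the operator's need to be sure. For $t_1<t\le t_2$ the attacker plays

$$a_t=\sigma\sqrt{\frac{2\lambda}{\hat p_t+\varepsilon\mu}},\qquad \hat p_t=\mathbb Q(A_t=1\mid\text{record before step }t). \tag{10}$$

The definition is recursive, because $\hat p_t$ depends only on the strategy in earlier steps. We set $\hat p_t=0$ on records of probability zero. After step $t_2$ the attacker is idle.

We have $\theta^2\le3\sigma^2/R$ and $\lambda/\mu\le1/R$. Thus all intensities are $O(R^{-1/2})$, and they are below $a_0$ for large $R$.

**Lemma 6.** *The first stage yields*

$$\mathbb E_{\mathbb Q}\sum_{t\le t_1,\ t<\tau}a_t\ \ge\ (1-5\varepsilon-o(1))\,\sigma\sqrt{\frac{3(n-k+1)}{m\lambda}} .$$

The first stage leaves $M_t$ bounded, so it uses up a negligible share of the evidence needed for blacklisting. This is why the two terms of (2) add.

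**Lemma 7.** *If $r\le\Lambda^3$, the second stage yields*

$$\mathbb E_{\mathbb Q}\sum_{t_1<t<\tau}a_t\ \ge\ (1-2\varepsilon-o(1))\,\frac{\sigma\Lambda}{\sqrt{2\lambda\mu}} .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $g$ and the detector fixed. As $m/(n\lambda)\to\infty$, uniformly over $1\le m\le n$ and $1\le k\le(n+1)/2$,*

$$\mathcal L_k^*=(1+o(1))\,\mathcal L_k .$$

*The same is true if the attackers are restricted to solo strategies.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, combine (5) with Lemmas 6 and 7.

We have $\sqrt n-\sqrt{n-k+1}\le\sqrt k$ and $k/m\le1/\mu$. So replacing $n-k+1$ by $n$ in Lemma 6 changes the total by $O(k/\sqrt{\lambda\mu})=o(\mathcal L_k)$. If $r>\Lambda^3$, the second term of (2) is itself $o(\mathcal L_k)$ by (3), and Lemma 7 is not needed.

In either case the worst-case loss is at least $(1-5\varepsilon-o(1))\mathcal L_k$, and $\varepsilon$ is arbitrary. The argument, including Lemma 5, tests the policy only against solo strategies. ∎

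## VI. Comparison with simpler policies

**Full observation.** For $n=m=k=1$, Theorem 2 gives the minimax loss $(1+o(1))\,\sigma\ln(1/\lambda)/\sqrt{8\lambda}$. This is the single-node problem of [1] with a strategic attacker.

In a network, suppose that $R\to\infty$, $m\ge k$ and $m\Lambda^2/n\to\infty$. Then the first term of (2) is negligible and the second does not depend on $m$. Auditing a vanishing fraction of the nodes can therefore be as good, to first order, as observing all of them.

**Uniform sampling.** Say that a policy *samples uniformly* if in each step it audits a fresh, uniformly random set of $\min\{m,n_t\}$ of the $n_t$ nodes present. Its blacklisting rule is unrestricted.

**Theorem 3.** *In the setting of Theorem 2, suppose also that $\Lambda=o(R)$. Eventually, every policy that samples uniformly has worst-case loss at least*

$$\frac{k\sigma}{250}\sqrt{\frac{\Lambda n}{m\lambda}} .$$

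*When $r\ge\Lambda^2$, this exceeds the minimax loss by a factor of order $\sqrt\Lambda$.*

*Proof.* We may assume that the worst-case loss is at most

$$\bar L=k\sigma\sqrt{\Lambda n/(m\lambda)}=k\sigma\sqrt{\Lambda/R}\,/\lambda.$$

Use the constant intensity $a=\sigma\sqrt{\Lambda/(4R)}=o(1)$ for $T=\lfloor1/(100\lambda)\rfloor$ steps. By (3), $e^\Lambda\le(n\sqrt R/k)^{3/2}$, so (7) gives $\alpha=O(\sqrt\Lambda\,e^{-2\Lambda/3})$.

Under $\mathbb Q$, the expected number of honest nodes that leave or are blacklisted by step $T$ is at most $n\lambda T+\lambda\bar L/g\le n/100+o(n)$. This number exceeds $n/4$ with probability at most $1/25+o(1)$.

While at most $n/4$ honest nodes have gone and $I_1$ is present, we have $n_t\ge n-k+1-n/4\ge n/4$. The expected number of audits of $I_1$ in such steps up to $T$ is at most $4mT/n\le R/25$. By Markov's inequality, $J_t=\sum_{s\le t}A_s$ satisfies $\mathbb Q(J_T>R)\le2/25+o(1)$.

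The process $M_t^2(1+a^2/\sigma^2)^{-J_t}$ is a $\mathbb P$-martingale of mean one. By the Cauchy–Schwarz inequality,

$$\mathbb Q(\tau\le T,\ J_T\le R)^2\le\mathbb P(\tau\le T)\,e^{a^2R/\sigma^2}\le2\alpha\, e^{\Lambda/4}=o(1).$$

Hence $\mathbb Q(\tau>T)\ge0.9$ eventually. By (5), the worst-case loss is at least $0.9\,kaT\ge\bar L/250$. The last claim follows from (3) and Theorem 2. ∎

## VII. Conclusion

We have found the first-order minimax loss of blacklisting when attackers adapt and collude and all nodes share one audit budget. It is the sum of a cost of finding the attackers and a cost of becoming sure enough to expel them. The detector enters only through $\sigma$, and one algorithm is asymptotically optimal for every coalition size up to half the network.

The results are asymptotic, and we have not tested the algorithm experimentally. Our relative error terms decay only as a power of $1/\Lambda$, so sharper bounds at finite sizes would be useful. The analysis also relies on fixed types, geometric honest lifetimes and a known detector. It does not cover networks with new arrivals, or nodes that are corrupted after the start.

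## Appendix A: Proofs

**Proof of Lemma 1.** Work in $L^2(P)$ and let $h_\omega=dP_\omega/dP-1$. Consider the functions $\sum_\omega z_\omega h_\omega$ with $z\ge0$ and $\sum_\omega z_\omega\ell_\omega=1$. They form a nonempty polyhedron, which has a point $h^*=\sum_\omega z^*_\omega h_\omega$ of least norm.

The admissible vectors $z$ are exactly the vectors $\phi/\ell_\phi$ for mixtures with $\ell_\phi>0$. Hence $h^*\ne0$ by Assumption 2, and $\|h^*\|=1/\sigma$. Put $f=\sigma^2h^*$. Then $\mathbb E_Pf=0$ and $\mathbb E_Pf^2=\sigma^2$.

For $s\ge0$, the polyhedron contains $(h^*+sh_\omega)/(1+s\ell_\omega)$. Thus $\|h^*+sh_\omega\|^2\ge(1+s\ell_\omega)^2/\sigma^2$, with equality at $s=0$. Comparing derivatives at $s=0$ gives $\mathbb E_{P_\omega}f=\langle f,h_\omega\rangle\ge\ell_\omega$.

For part 2, let $a_0=1/\sum_\omega z^*_\omega$. Play each $\omega$ with probability $az^*_\omega$, and the idle action with the remaining probability. ∎

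**Proof of Lemma 2.** Let $N=\max\{k,m\}$, so that $\mu=m/N$ and $r=n/N$. Suppose that $n_t$ nodes are present at the allocation in step $t$, of which $H_t$ are honest. Since $c_t\ge\min\{1,m/n_t\}$,

$$(\mu/c_t-1)^+\le(n_t/N-1)^+\le H_t/N\le r,\qquad \mathbb EH_t/N\le r(1-\lambda)^{t-1}. \tag{11}$$

So $\Gamma\le r$, which suffices if $r<\varepsilon^{-4}$. Assume that $r\ge\varepsilon^{-4}$. Put $c^*=r^{-1/4}\mu\ge m/n$, and let $T$ be the first step with $c_t<c^*$. We claim that

$$\Pr(T<\infty)\le\exp(-\varepsilon^2r^{1/4}/10). \tag{12}$$

Just before each allocation, give every honest node a value $V_i$. It is $\min\{\kappa/w_i^2,c^*\}$ if the node is present and trusted, $c^*$ if it is present and on probation, and $0$ if it has gone. Let $V$ be the sum of these values. Initially $V\le(1-3\varepsilon)m$.

At step $T$ we have $\sum_{i\text{ present}}\min\{d_i,c^*\}>m$. Malicious nodes contribute at most $kc^*\le\varepsilon m$ to this sum, and honest nodes at most $V+\varepsilon m$. So $V>(1-2\varepsilon)m$ at step $T$.

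Let $s=\varepsilon/(10c^*)$. We show that $e^{sV}$, stopped at $T$, is a supermartingale. Consider a step $t<T$. A value equal to $0$ or $c^*$ cannot increase. Any other honest node has $v=\kappa/w^2<c^*$ and demand at most $c^*\le c_t$. It therefore stays trusted, and is audited with a probability $p\ge v$.

If it is audited, $v$ changes by $\xi=v\big((1-z)^{-2}-1\big)$, where $z=f(x)/(pw)$. By (4), for large $R$,

$$\xi\le v\big(2z+(3+\varepsilon/2)z^2\big),\qquad \xi^2\le5v^2z^2,\qquad |s\xi|\le1 .$$

Now use $sv\le\varepsilon/10$, and $e^x\le1+x+x^2$ for $|x|\le1$. They give $\mathbb Ee^{s\xi}\le1+\gamma$, where

$$\gamma=\frac{sv(3+\varepsilon)\sigma^2}{(pw)^2},\qquad p\gamma\le\frac{sv(3+\varepsilon)\sigma^2}{\kappa}\le\lambda sv(1-\varepsilon/2).$$

Let $A$ indicate that the node is audited, and let $V_i'$ be its next value. Conditionally on the audited set,

$$\mathbb Ee^{sV_i'}\le\big(\lambda+(1-\lambda)e^{sv}\big)(1+A\gamma)\le e^{sv-\lambda sv(1-\varepsilon/20)}(1+A\gamma),$$

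where we used $1-e^{-sv}\ge sv(1-sv/2)$. Blacklisting only lowers values. Signals and departures are conditionally independent, so these bounds multiply over the nodes. By Lemma 8, averaging over the audited set replaces the factors $1+A\gamma$ by at most $e^{p\gamma}$. Each node then contributes at most $e^{sv}$, which proves the supermartingale property.

Lemma 9 now gives $\Pr(T<\infty)\le e^{-s\varepsilon m}$. This implies (12), because $m/c^*=Nr^{1/4}$.

Finally, split the sum defining $\Gamma$ at step $\lceil(\ln r)/\lambda\rceil$. By (11), the later steps contribute at most $1$. In the earlier steps, $(\mu/c_t-1)^+$ is at most $r^{1/4}$ if $T=\infty$, and at most $r$ otherwise. Hence

$$\Gamma\le1+(1+\ln r)\big(r^{1/4}+re^{-\varepsilon^2r^{1/4}/10}\big)=O(r^{1/3}).\qquad∎$$

**Proof of Lemma 3.** Condition on the past and on the action of a present malicious node $i$, and let $\ell$ be its cost. The audit is drawn independently of the action, so $\mathbb Ey_i\ge\ell$ by Lemma 1. The credit stays positive by (4). Hence the expected cost of the steps in which $i$ remains trusted is at most $w_0$.

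For the steps on probation, take the grid point $\nu$ with index $\lfloor(\ln r)/\varepsilon\rfloor$. It satisfies $e^{-\varepsilon}\mu\le\nu\le\mu$ and $\ln(1/\beta_\nu)=O(r^{1/3})$. Write $\eta=\eta_\nu$. We claim that, for a constant $C=O(1)$, every such step satisfies

$$\eta\ell\le\mathbb E[\text{change in }Z_{i,\nu}]+C\lambda(\mu/c_t-1)^+. \tag{13}$$

If the counter is updated, (13) follows from the update rule with $C=1$. If it is not, then $c_t<\eta b/\varepsilon$. For large $R$ this is at most $\nu/2$, since $\eta/\nu\le\sqrt{2/R}/\sigma$. Thus $\nu/c_t-1\ge\nu/(2c_t)\ge\varepsilon\nu/(2\eta b)$, and

$$\eta\ell\le\eta b\le\frac{2\eta^2b^2}{\varepsilon\nu}\Big(\frac\nu{c_t}-1\Big)\le\frac{4b^2}{\varepsilon\sigma^2}\,\lambda\Big(\frac\mu{c_t}-1\Big).$$

This proves (13).

Next we show that, for each $j$, fewer than $j$ nodes ever have $S_i>\Lambda_j+1$. Suspicion starts below zero, never falls, and rises by at most $\varepsilon+\lambda\le1$ per step. Suppose that $j$ nodes exceed $\Lambda_j+1$, and consider the step in which the last of them does so. At the start of that step all $j$ had $S_i\ge\Lambda_j$. The last node would then have been blacklisted before its update, a contradiction.

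So the $j$-th largest suspicion is always at most $\Lambda_j+1$. We also have $\Lambda_j\le\Lambda+\frac32\ln(k/j)$ for $j\le k$, and $\sum_{j\le k}\ln(k/j)\le k$. At all times, therefore,

$$\sum_{i\text{ malicious}}Z_{i,\nu}\le\sum_{j\le k}\big(\Lambda_j+1+\ln(1/\beta_\nu)\big)\le k\big(\Lambda+O(r^{1/3})\big).$$

Sum (13) over the malicious nodes and over a finite horizon, on which all variables are bounded. Then let the horizon grow. By monotone convergence and Lemma 2, the expected cost on probation is at most $k(\Lambda+O(r^{1/3}))/\eta$. The lemma follows from $\eta\ge(1-\varepsilon)e^{-\varepsilon/2}\sqrt{2\lambda\mu}/\sigma$. ∎

**Proof of Lemma 4.** We first show that, for every set $U$ of honest nodes and every $x>0$,

$$\Pr(\text{every }i\in U\text{ eventually has }S_i\ge x)\le e^{-|U|x}. \tag{14}$$

Fix a grid point $\nu_i$ for each $i\in U$. Let $W_i$ equal $\exp(Z_{i,\nu_i})$ until node $i$ leaves, and $0$ afterwards. Freeze $W_i$ once it reaches $e^x/\beta_{\nu_i}$ or the node is blacklisted.

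Consider a step in which an unfrozen counter is due to be updated, and write $\nu=\nu_i$. Then $|\eta_\nu f/c_t|\le\varepsilon$. Since $e^z\le1+z+(1+\varepsilon)z^2/2$ for $|z|\le\varepsilon$,

$$\mathbb E_P\,e^{\eta_\nu f/c_t}\le1+\frac{(1+\varepsilon)\eta_\nu^2\sigma^2}{2c_t^2}\le1+\frac{\lambda\nu}{c_t^2}.$$

Let $A$ indicate that $i$ is audited. Given the audited set, $W_i$ is multiplied by a factor whose mean is at most

$$(1-\lambda)\,e^{\lambda(1-\nu/c_t)}\big(1+A\lambda\nu/c_t^2\big)\le e^{-\lambda\nu/c_t}\big(1+A\lambda\nu/c_t^2\big).$$

These factors are conditionally independent, and the other $W_i$ do not increase. Nodes on probation have $p_i=c_t$, so Lemma 8 shows that $\prod_{i\in U}W_i$ is a supermartingale. By Lemma 9, all the $W_i$ reach their targets with probability at most $\prod_{i\in U}\beta_{\nu_i}e^{-x}$. Summing over the choices of the $\nu_i$ gives (14).

Let $Y_j$ count the honest nodes that ever have $S_i\ge\Lambda_j$. Put $\delta_j=\sqrt{\lambda/\mu_j}$, so that $ne^{-\Lambda_j}=j\delta_j$ and $\delta_j\le\min\{\sqrt{j\lambda},R^{-1/2}\}$. By (14), $\mathbb EY_j\le j\delta_j$. For $j\ge3$, $y=\lceil j/2\rceil$ and large $R$, (14) also gives

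$$\Pr(Y_j\ge y)\le\binom ny e^{-y\Lambda_j}\le(2e\delta_j)^y\le2e\sqrt{j\lambda}\,\big(2e/\sqrt R\big)^{j/2-1}.$$

Let $J$ be the largest $j$ such that at least $j$ nodes ever have $S_i\ge\Lambda_j$. If there is no such $j$, nobody is blacklisted. Otherwise, every blacklisted node reaches $\Lambda_J$, and by maximality exactly $J$ nodes do.

If $J\le2k$, then $B\le Y_{\min\{2k,n\}}$. If $J>2k$, then $B\le J$ and $Y_J\ge J-k>J/2$. Hence

$$\mathbb EB\le\mathbb EY_{\min\{2k,n\}}+\sum_{j>2k}j\Pr(Y_j\ge j/2)\le2\sqrt2\,k\sqrt{\lambda/\mu}+O(\sqrt\lambda).\qquad∎$$

**Proof of Lemma 5.** Under $\mathbb Q$ the $k$ attackers are exchangeable, and at most $m$ of them are audited in any step. This gives (5) and the first part of (6).

Now let $\mathbb P'$ be the law under which $I_2,\dots,I_k$ follow the strategy and $I_1$ is an ordinary honest node. This is an admissible attack with $k-1$ malicious nodes. In it, $I_1$ is a uniformly random one of the $n-k+1$ honest nodes.

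The processes under $\mathbb P$ and $\mathbb P'$ can be coupled to agree until an independent geometric departure time of $I_1$. Under $\mathbb P'$, therefore, $I_1$ is audited in step $t$ with probability $(1-\lambda)^{t-1}\mathbb P(A_t=1)$, and is blacklisted with probability $\alpha$.

The budget gives the second part of (6). By (1), $(n-k+1)\alpha g/\lambda\le\bar L$. Since $n-k+1\ge n/2$, (7) follows. ∎

**Proof of Lemma 6.** Let $\rho$ be the first $t\ge0$ at which $t=t_1$, or $M_t\notin(1/K,K)$, or $\tau=t+1$. This is an $(\mathcal F_t)$-stopping time. The quantity to be bounded is

$$D_1=\mathbb E_{\mathbb Q}\sum_{t\le\rho}a_t=\mathbb E_{\mathbb P}\sum_{t\le\rho}M_{t-1}a_t .$$

Define $X_t=\big((1-\lambda)^tM_t\big)^{2/3}$, so that $X_0=1$. For $1\le t\le\rho$, (9) gives

$$M_{t-1}a_t=\theta X_{t-1},\qquad X_{t-1}a_t^2=\theta^2(1-\lambda)^{2(t-1)}. \tag{15}$$

We have $(1+z)^{2/3}=1+\frac23z-\frac19z^2+O(|z|^3)$, and both $\lambda$ and the intensities are uniformly $o(1)$. Hence

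$$\mathbb E_{\mathbb P}[X_{t-1}-X_t\mid\mathcal F_{t-1}]\le(1+o(1))\,X_{t-1}\Big(\frac{2\lambda}3+\frac{A_ta_t^2}{9\sigma^2}\Big).$$

Sum over $t\le\rho$ and apply (15). By (6), $\sum_t(1-\lambda)^{2(t-1)}\mathbb P(A_t=1)\le\bar p/\lambda$. Also $\theta^2\bar p/(9\sigma^2\lambda)=1/3$. Therefore

$$1-\mathbb E_{\mathbb P}X_\rho\le(1+o(1))\Big(\frac{2\lambda D_1}{3\theta}+\frac13\Big). \tag{16}$$

We bound $\mathbb E_{\mathbb P}X_\rho$ according to the reason for stopping, using $\mathbb E_{\mathbb P}M_\rho=1$.

- If $\rho=t_1$, then $X_\rho\le K^{-2/3}M_\rho^{2/3}$. By Jensen's inequality this contributes at most $\varepsilon^2$.
- If $M_\rho\le1/K$, then $X_\rho\le\varepsilon^2$.
- If $M_\rho\ge K$, then $X_\rho\le\varepsilon M_\rho$. This contributes at most $\varepsilon$.
- Otherwise $\rho=\tau-1$ and $M_\rho<K$. By Jensen's inequality and (8), this contributes at most $(K\alpha)^{2/3}=o(1)$.

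So $\mathbb E_{\mathbb P}X_\rho\le3\varepsilon+o(1)$. Now (16) gives $D_1\ge(1-5\varepsilon-o(1))\,\theta/\lambda$, which is the claim. ∎

**Proof of Lemma 7.** We first show that $I_1$ is likely to survive the second stage. Each factor of $M_t$ is $1+o(1)$, so $M_{t_1}\le2K$.

Let $t_1<t\le t_2$, and condition under $\mathbb Q$ on the record before step $t$. With probability $\hat p_t$ the node is audited. In that case $\ln M_t$ changes by $\ln(1+z)$, where $z=a_tf(x_t)/\sigma^2$ and $x_t$ has law $(1+z)P$. Taylor expansion gives

$$\mathbb E_P\big[(1+z)\ln(1+z)\big]=(1+o(1))\frac{a_t^2}{2\sigma^2},\qquad \mathbb E_P\big[(1+z)\ln^2(1+z)\big]=(1+o(1))\frac{a_t^2}{\sigma^2}.$$

By (10), $\hat p_ta_t^2\le2\lambda\sigma^2$. So each increment of $\ln M_t$ has conditional mean at most $(1+o(1))\lambda$ and conditional second moment $O(\lambda)$.

Over the second stage, the conditional means sum to at most $(1-\varepsilon+o(1))\Lambda/2$, and the martingale part has variance $O(\Lambda)$. By Chebyshev's inequality, $\mathbb Q(M_{t_2}>2Ke^{\Lambda/2})=o(1)$. Consequently,

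$$\mathbb Q(\tau\le t_2)\le o(1)+2Ke^{\Lambda/2}\,\mathbb P(\tau\le t_2)\le o(1)+2Ke^{\Lambda/2}\,\alpha\,(1-\lambda)^{-t_2}.$$

Here $(1-\lambda)^{-t_2}=e^{(1-\varepsilon+o(1))\Lambda/2}$. As $r\le\Lambda^3$, (8) gives $\alpha=O(\Lambda^{3/2}e^{-\Lambda})$. Thus $\mathbb Q(\tau\le t_2)=o(1)$.

Now put $v_t=\hat p_t+\varepsilon\mu$. By (6), $\mathbb E_{\mathbb Q}v_t\le(1+\varepsilon)\mu$. Hölder's inequality gives

$$\mathbb Q(\tau>t)\le\big(\mathbb E_{\mathbb Q}[\mathbf 1_{\tau>t}\,v_t^{-1/2}]\big)^{2/3}\big(\mathbb E_{\mathbb Q}v_t\big)^{1/3}.$$

Uniformly over the second stage, therefore,

$$\mathbb E_{\mathbb Q}[\mathbf 1_{\tau>t}\,a_t]\ge(1-o(1))\,\sigma\sqrt{\frac{2\lambda}{(1+\varepsilon)\mu}} .$$

Multiply by $t_2-t_1$ and use $(1-\varepsilon)/\sqrt{1+\varepsilon}\ge1-2\varepsilon$. ∎

## Appendix B: Additional results

**Lemma 8 (dependent rounding [17]).** *Let $p_1,\dots,p_n\in[0,1]$ have sum at most an integer $m$. In linear time one can draw $A_1,\dots,A_n\in\{0,1\}$ with $\mathbb EA_i=p_i$ and $\sum_iA_i\le m$, such that for all $\gamma_1,\dots,\gamma_n\ge0$,*

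$$\mathbb E\prod_i(1+A_i\gamma_i)\le\prod_i(1+p_i\gamma_i).$$

*Proof.* While two coordinates are fractional, add a random amount to one and subtract it from the other. Let this amount take its two extreme feasible values, with mean zero, so that one coordinate becomes integral. If a single fractional coordinate remains, round it with a coin of that bias.

The means are preserved, and the final sum is at most $\lceil\sum_ip_i\rceil\le m$. The product of any subset of the coordinates is a supermartingale during this process. Expanding $\prod_i(1+A_i\gamma_i)$ gives the inequality. ∎

**Lemma 9 (Ville [18]).** *If $(W_t)$ is a nonnegative supermartingale and $x>0$, then $\Pr(\exists t:W_t\ge x)\le\mathbb EW_0/x$.*

## References

[1] C. Dimitrakakis and A. Mitrokotsa. Near-optimal blacklisting. arXiv:1208.5641, 2012.

[2] K. Cohen and Q. Zhao. Asymptotically optimal anomaly detection via sequential testing. arXiv:1405.4659, 2014.

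[3] A. Tsopelakos and G. Fellouris. Sequential anomaly detection with sampling constraints. arXiv:2111.09989, 2021.

[4] A. Anderson and L. Smith. Dynamic deception. *American Economic Review*, 103(7), 2013.

[5] E. Ekström, K. Lindensjö and M. Olofsson. How to detect a salami slicer: a stochastic controller-stopper game with unknown competition. arXiv:2010.03619, 2020.

[6] M. Ekmekci, L. Gorno, L. Maestri, J. Sun and D. Wei. Learning from manipulable signals. arXiv:2007.08762, 2020.

[7] A. R. Ramtin, P. Nain and D. Towsley. Quickest change detection in discrete-time in presence of a covert adversary. arXiv:2601.20022, 2026.

[8] J. Blocki, N. Christin, A. Datta, A. D. Procaccia and A. Sinha. Audit games. arXiv:1303.0356, 2013.

[9] Y. Dai, M. Blanchard and P. Jaillet. Non-monetary mechanism design without priors: achieving efficiency via adaptive costly audits. arXiv:2502.08412, 2025.

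[10] S. Das, F.-Y. Yu and Y. Zhang. Optimally auditing adversarial agents. arXiv:2604.25085, 2026.

[11] Y. Sannikov. A continuous-time version of the principal–agent problem. *Review of Economic Studies*, 75(3), 2008.

[12] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[13] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5), 1970.

[14] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society B*, 57(1), 1995.

[15] R. Wang and A. Ramdas. False discovery rate control with e-values. *Journal of the Royal Statistical Society B*, 84(3), 2022.

[16] T. Sugaya and A. Wolitzky. Monitoring versus discounting in repeated games. *Econometrica*, 91(5), 2023.

[17] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.

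[18] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
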